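# OPTIMAL CONTROL OF ELLIPTIC VARIATIONAL INEQUALITIES WITH GENERIC DATA: STRONG STATIONARITY AND STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control problems governed by abstract elliptic variational inequalities in separable spaces, with convex control constraints and finitely many state inequalities. For almost every load and level of the state constraints, in the Gaussian sense, every local solution is strongly stationary, with no qualification condition. For the obstacle problem for the Laplacian in dimension $n\ge2$ we prove more. For almost every load drawn from a Gaussian measure of finite smoothness, *all* solutions, on all subdomains and with all boundary values, are strictly complementary in the sense of capacity. The control-to-state mapping is then $C^1$ on the whole control space if the control operator has finite rank, or is compact and acts away from the obstacle.

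**Key Words:** Variational Inequalities, State and Control Constraints, Strong Stationarity, Strict Complementarity, Gaussian Measures.

**AMS Subject Classification:** 49K21, 49J40, 35R35.

## 1. Introduction

This paper deals with optimality conditions for constrained control problems governed by elliptic variational inequalities. The most precise such conditions, now called strong stationarity, are due to Mignot [15] and Mignot & Puel [16]. Their proof, like its abstract version in Christof [8], needs unconstrained controls with dense range. Wachsmuth [23] allows certain control bounds and shows that the conditions fail for others; see also Bergounioux & Mignot [3]. With pointwise state constraints, Neitzel & Wachsmuth [18] obtain strong stationarity for the obstacle problem when the control is unconstrained. For abstract inequalities with both kinds of constraints, Bergounioux [2] relaxes the complementarity relation by an amount $\alpha>0$ and obtains multipliers under two qualification conditions. The limit $\alpha\to0$ is left open in [2, Remark 5.3].

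We show that these difficulties occur only for exceptional data. For smooth finite-dimensional data, results of this kind follow from Sard's theorem (Spingarn & Rockafellar [22], Scholtes & Stöhr [21]), which is not available here. We first prove that, for almost every load and level of the state constraints, all local solutions of the abstract problem are strongly stationary (Section 3). For a coercive cost bounded from below, the multipliers of the global solutions are then limits of relaxed and penalized ones, provided $\alpha$ tends to $0$ fast enough (Section 4). For the obstacle problem for the Laplacian, with separated pointwise state bounds lying above the obstacle, only the load has to be perturbed (Section 5).

We end with our main result (Section 6), which concerns the Laplacian in dimension $n\ge2$ and fails for $n=1$. The solution mapping of the obstacle problem is known to be differentiable at most loads [15, 19]. Moreover, the singular set of the free boundary is small for *almost every* member of a monotone family of solutions (Monneau [17], Figalli, Ros-Oton & Serra [11]). Such statements do not apply to optimal controls, since minimization may select the exceptional solutions. We prove that a Gaussian load of finite smoothness almost surely has no solution at all that violates strict complementarity. For several classes of control operators, the nonsmoothness of the control problem therefore disappears.

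## 2. Setting of the Problem

Let $V\subset H\subset V'$ be separable Hilbert spaces with dense and compact injections. Let $A\in\mathcal L(V,V')$ satisfy $\langle Av,v\rangle\ge\omega|v|_V^2$ with $\omega>0$, and let $\Phi:V\to\mathbb R\cup\{+\infty\}$ be convex, proper and lower semicontinuous. For $b\in V'$, the inequality
$$Ay+\partial\Phi(y)\ni b$$
has a unique solution $y=S(b)$, and $S:V'\to V$ is Lipschitz with constant $1/\omega$. We consider
$$(\mathcal P)\qquad \min\{\,g(y)+h(u)\ :\ y=S(Bu+f),\ u\in U_{ad},\ c(y)\le r\,\},$$
where

- $U$ is a separable Hilbert space, $U_{ad}\subset U$ is convex and $B\in\mathcal L(U,V')$;
- $h:U\to\mathbb R$ is convex and continuous;
- $g:V\to\mathbb R$ and $c:V\to\mathbb R^m$ are Lipschitz on bounded sets.

The data are the load $f\in V'$ and the level $r\in\mathbb R^m$; the case $m=0$ is allowed. The choice $c=\operatorname{dist}(\cdot,K)$ gives an abstract constraint $y\in K$, enlarged by $r$. Local solutions are understood in the norm of $U$.

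A subset of a separable Banach space $X$ is *negligible* if it lies in a Borel set which is null for every nondegenerate Gaussian measure on $X$. "Almost every" refers to this notion unless a measure is specified. If a separable Banach space $W$ is continuously and densely injected in $X$, the trace on $W$ of a negligible set is negligible in $W$. So our results also hold for almost every load in $H$, or in a dense space of smooth functions.

We recall two facts about a Gaussian measure $\gamma$ (see [4]). If $\gamma$ is nondegenerate, its Cameron–Martin space is dense. If $d_1,\dots,d_N$ are linearly independent elements of that space, then
$$\gamma\text{ is the law of }f_0+\textstyle\sum_j\tau_jd_j,\tag{2.1}$$
where $f_0$ and $\tau\in\mathbb R^N$ are independent, and $\tau$ is Gaussian with covariance the inverse of the Gram matrix of the $d_j$. By Hadamard's inequality, the density of $\tau$ is at most $\prod_j|d_j|_\gamma$, where $|\cdot|_\gamma$ is the Cameron–Martin norm.

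A function $v$ is *pointwise Lipschitz* at $x$ if $v(x')-v(x)=O(|x'-x|)$ as $x'\to x$.

**THEOREM 2.1.** (Bongiorno [5], Duda [10], with Phelps [19]) *Any function $v:X\to\mathbb R$ is Gâteaux differentiable at almost every point where it is pointwise Lipschitz.* ■

## 3. Optimality Conditions for $(\mathcal P)$

The multipliers will be derivatives of local value functions, an idea that goes back at least to Clarke [9]. We say that $v$ is *Hadamard differentiable* at $x$ if there is $v'(x)\in X'$ such that $(v(x+t_ie_i)-v(x))/t_i\to\langle v'(x),e\rangle$ whenever $t_i\downarrow0$ and $e_i\to e$. The next lemma is a local form of a theorem of Borwein, Burke & Lewis [7].

**LEMMA 3.1.** *Let $X_1$ and $\mathcal D\ne\emptyset$ be open in $X$, and let $v:X\to[-\infty,+\infty]$. Assume that, for some $L,t_0>0$,*
$$v(x+td)\le v(x)+Lt\qquad\forall x\in X_1,\ d\in\mathcal D,\ 0<t<t_0.\tag{3.1}$$
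*Then $v$ is continuous and Hadamard differentiable at almost every point of $X_1$ where it is finite.*

*Proof -* Replacing $v$ by $\arctan v$ preserves (3.1), so we may suppose $v$ finite. Fix $d\in\mathcal D\setminus\{0\}$. The function $t\mapsto v(x+td)-Lt$ is locally nonincreasing as long as $x+td\in X_1$, so it is differentiable for almost every such $t$.

Suppose it is differentiable at $t=0$, with $x\in X_1$. Choose $M$ such that the closed ball of center $d$ and radius $1/M$ lies in $\mathcal D$. For small $e\neq0$ and $t=M|e|$, relation (3.1) with the directions $d\pm e/t$ gives
$$v(x+td)-Lt\le v(x+e)\le v(x-td)+Lt .$$
So $v$ is pointwise Lipschitz at $x$.

The set where $v$ is pointwise Lipschitz is the union of the closed sets $\{x:|v(x')-v(x)|\le j|x'-x|\text{ if }|x'-x|<1/j\}$. Its complement in $X_1$ is thus Borel, and it is null on every line with direction in $\mathcal D$. A dense Cameron–Martin space contains such a direction, so this complement is negligible by (2.1). By Theorem 2.1, $v$ is Gâteaux differentiable at almost every $x\in X_1$.

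Finally, let $t_i\downarrow0$, $e_i\to e$ and $\varepsilon>0$. For large $i$, (3.1) yields
$$v(x+t_i(e+\varepsilon d))-L\varepsilon t_i\le v(x+t_ie_i)\le v(x+t_i(e-\varepsilon d))+L\varepsilon t_i .$$
We subtract $v(x)$, divide by $t_i$, and let $i\to\infty$ and then $\varepsilon\to0$. ■

**THEOREM 3.1.** *For almost every $(f,r)\in V'\times\mathbb R^m$ the following holds. For every local solution $(\bar y,\bar u)$ of $(\mathcal P)$ there exists $(p,\kappa)\in V\times\mathbb R^m_+$ such that, with $\bar b=B\bar u+f$ and $\ell=g+\kappa\cdot c$,*
$$\liminf_{t\downarrow0}\frac{\ell(S(\bar b+tw))-\ell(\bar y)}t\ge\langle w,p\rangle\qquad\forall w\in V',\tag{3.2}$$
$$h(u)-h(\bar u)+\langle B(u-\bar u),p\rangle\ge0\qquad\forall u\in U_{ad},\tag{3.3}$$
$$\kappa\cdot(c(\bar y)-r)=0.\tag{3.4}$$

*Proof -* Let $\mathcal O$ be the family of open balls of $U$ with rational radius and center in a fixed countable dense set containing $0$. For $O\in\mathcal O$, let $v_O(f,r)$ be the infimum of $(\mathcal P)$ with $U_{ad}$ replaced by $U_{ad}\cap O$.

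Fix an integer $j$. Let $L$ be a Lipschitz constant of $g\circ S$ and of the $c_i\circ S$ on $\{Bu+f:u\in O,\ |f|_{V'}<j+1\}$. Set
$$X_1=\{(f,r):|f|_{V'}<j\},\qquad\mathcal D=\{(w,\rho):|w|_{V'}<1,\ \rho_i>L\ \forall i\}.$$
A control in $O$ which is feasible for $x\in X_1$ remains feasible for $x+td$ if $d\in\mathcal D$ and $0<t<1$. Its cost increases by at most $Lt$. So $v_O$ satisfies (3.1). There are countably many pairs $(O,j)$. Hence, outside one negligible set, every $v_O$ which is finite at $(f,r)$ is continuous and Hadamard differentiable there.

Take such data and a local solution. There is $O\in\mathcal O$ containing $\bar u$ with $v_O(f,r)=g(\bar y)+h(\bar u)$. We write $v_O'(f,r)=(p,-\kappa)$. As $v_O$ is nonincreasing in $r$, we have $\kappa\ge0$. Let $u\in U_{ad}$, $w\in V'$ and $y_t=S(\bar b+tw)$. For small $t>0$,
$$v_O\big(f+tw,\ r+c(y_t)-c(\bar y)\big)\le g(y_t)+h(\bar u),$$
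$$v_O\big(f-tB(u-\bar u),\ r\big)\le g(\bar y)+h(\bar u+t(u-\bar u)),$$
$$v_O\big(f,\ r+t(c(\bar y)-r)\big)\le g(\bar y)+h(\bar u),$$
because each right-hand side is the cost of a feasible pair. We subtract $v_O(f,r)$ and divide by $t$. The quotients $(c(y_t)-c(\bar y))/t$ are bounded in $\mathbb R^m$, so the first relation gives (3.2) by extraction of subsequences. The second gives (3.3), by convexity of $h$. The third gives $\kappa\cdot(c(\bar y)-r)\ge0$, hence (3.4). ■

**COROLLARY 3.1.** *Assume in addition that $g$ and $c$ are Gâteaux differentiable at $\bar y$, and define $\mu\in V'$ by*
$$A^*p+\mu=g'(\bar y)+\textstyle\sum_i\kappa_ic_i'(\bar y).$$
*Then $\langle\mu,\eta\rangle\ge\langle\zeta,p\rangle$ for every $(\eta,\zeta)$ in the contingent cone to the graph of $\partial\Phi$ at $(\bar y,\bar b-A\bar y)$.*

*Proof -* Set $w=A\eta+\zeta$. As $S$ is Lipschitz, $S(\bar b+t_iw)=\bar y+t_i\eta+o(t_i)$ for some sequence $t_i\downarrow0$. We insert this in (3.2). ■

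**REMARK 3.1.** Relation (3.2) holds for all $w\in V'$, not only for the directions that the control can produce. This is what distinguishes strong stationarity; for the obstacle problem it gives the system of [16], as we shall see in Section 5.

The exceptional set cannot be removed. Take $V=\mathbb R$, $S(b)=b^+$, $U_{ad}=\{0\}$, $g(y)=-y$, $m=0$ and $f=0$. Then (3.2) reads $-w^+\ge pw$ for all $w$, which is impossible.

## 4. Relaxation and Penalization of $(\mathcal P)$

Following [2], we replace $z\in\partial\Phi(y)$ by an inequality on the Fenchel gap and we penalize the state equation. Unlike [2], we use the norm of $H$, and we need neither a bound on $z$ nor adapted penalization terms:
$$(\mathcal P_\alpha^\varepsilon)\qquad\begin{cases}\min\ g(y)+h(u)+\dfrac1{2\varepsilon}|e|_H^2+\dfrac1{2\varepsilon}|(c(y)-r)^+|^2,\\[4pt] e=Ay+z-Bu-f\in H,\\ \Phi(y)+\Phi^*(z)-\langle z,y\rangle\le\alpha,\qquad(y,u,z)\in V\times U_{ad}\times V'.\end{cases}$$

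**THEOREM 4.1.** *Assume that $g$ and $h$ are bounded from below and that the sublevel sets of $h$ in $U_{ad}$ are bounded. For almost every $(f,r)$ such that $(\mathcal P)$ is feasible, there exists $(p,\kappa)\in V\times\mathbb R^m_+$ with the following properties.*

*i. Relations (3.2)–(3.4) hold at every global solution of $(\mathcal P)$.*

*ii. Let $\varepsilon_i\downarrow0$ and $0\le\alpha_i=o(\varepsilon_i^2)$. Let $(y_i,u_i,z_i)$ be feasible for $(\mathcal P^{\varepsilon_i}_{\alpha_i})$, with cost within $o(\varepsilon_i)$ of the infimum. Then*
$$-e_i/\varepsilon_i\to p\ \text{ strongly in }H,\qquad(c(y_i)-r)^+/\varepsilon_i\to\kappa .$$

*Proof -* Take $(f,r)$ outside the negligible set of the previous proof, and let $v$ be the value function of $(\mathcal P)$. Choose $O\in\mathcal O$ containing every $u\in U_{ad}$ with $h(u)\le v(f,r)+1-\inf g$. Then $v$ and $v_O$ agree wherever one of them is less than $v(f,r)+1$, hence near $(f,r)$. We set $\pi=(p,-\kappa)=v'(f,r)$, and the previous proof gives *i*.

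We now omit the index $i$ and use the norm of $H\times\mathbb R^m$. Testing with the feasible pairs of $(\mathcal P)$ for the data $(f,r)-\varepsilon\pi$ gives
$$\inf(\mathcal P_\alpha^\varepsilon)\le v\big((f,r)-\varepsilon\pi\big)+\tfrac\varepsilon2|\pi|^2=v(f,r)-\tfrac\varepsilon2|\pi|^2+o(\varepsilon).\tag{4.1}$$
So $x=(e,(c(y)-r)^+)$ tends to $0$ and $u$ is bounded.

Let $\tilde y=S(Bu+f+e)$ and $\tilde z=z+A(y-\tilde y)\in\partial\Phi(\tilde y)$. The gap constraint implies $\langle z-\tilde z,y-\tilde y\rangle\ge-\alpha$, so $\omega|y-\tilde y|_V^2\le\alpha$. Thus $g(y)-g(\tilde y)$ and $c(y)-c(\tilde y)$ are $o(\varepsilon)$, and
$$g(y)+h(u)\ge v\big((f,r)+x+o(\varepsilon)\big)-o(\varepsilon)=v(f,r)+(\pi,x)+o(|x|+\varepsilon).$$
The last equality follows from Hadamard differentiability, since $x/(|x|+\varepsilon)$ stays in a compact subset of $V'\times\mathbb R^m$. With (4.1) we obtain
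$$|x/\varepsilon+\pi|^2\le o(1+|x/\varepsilon|),$$
so that $x/\varepsilon\to-\pi$. ■

## 5. The Obstacle Problem with Pointwise State Constraints

Let $\Omega\subset\mathbb R^n$ be a smooth bounded domain, $V=H^1_0(\Omega)$ and $A=-\Delta$. The spaces $H^1_0$ carry the scalar product $(v,w)_1=\int\nabla v\cdot\nabla w$. We use Borel quasi-continuous representatives, and "q.e." means outside a set of capacity zero. Let $\Sigma$ be relatively closed in $\Omega$, and let $\Phi$ be the indicator function of $\{y\ge0\text{ q.e. on }\Sigma\}$. The classical problem corresponds to $\Sigma=\Omega$, and the thin obstacle problem to a hypersurface $\Sigma$.

Let $D$ be $\Omega$ or a ball in $\Omega$, and let $y_0\in H^1(D)$ be nonnegative q.e. on $\Sigma\cap D$. We denote by $Y_D(b;y_0)$ the minimizer of $\frac12\int_D|\nabla y|^2-\langle b,y-y_0\rangle$ among the $y\in y_0+H^1_0(D)$ which are nonnegative q.e. on $\Sigma\cap D$. Thus $S(b)=Y_\Omega(b;0)$.

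For $y=Y_D(b;y_0)$, the contact force $\xi=-\Delta y-b$ is a nonnegative measure on $D$. It does not charge sets of capacity zero and is carried by the contact set $\Lambda=\Sigma\cap\{y=0\}$.

**THEOREM 5.1.** (Mignot [15]; see also [6, §6.4]) *The mapping $b\mapsto Y_D(b;y_0)$ is directionally differentiable. For $\varphi\in H^1_0(D)$, its derivative in the direction $-\Delta\varphi$ is the projection of $\varphi$ on the cone*
$$\mathcal K=\{v\in H^1_0(D):v\ge0\text{ q.e. on }\Lambda,\ v=0\ \xi\text{-a.e.}\}.\qquad■$$

In the rest of this section $\Sigma=\Omega$, $g$ is $C^1$, and $B\in\mathcal L(U,L^s(\Omega))$ with $2\le s<\infty$ and $s>n/2$. We replace $c(y)\le r$ by the *fixed* constraints
$$y\ge y_a\text{ on }E_a,\qquad y\le y_b\text{ on }E_b.\tag{5.1}$$
Here $E_a,E_b\subset\bar\Omega$ are compact, $y_a$ and $y_b$ are continuous and positive, and $y_a<y_b$ on $E_a\cap E_b$. No Slater condition is assumed.

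**THEOREM 5.2.** *For almost every $f\in L^s(\Omega)$ and every local solution $(\bar y,\bar u)$, there exist $p\in L^{s'}(\Omega)$, $\mu\in H^{-1}(\Omega)$ and nonnegative measures $\kappa_a,\kappa_b$, carried by the active sets of (5.1), such that (3.3) holds and*
$$-\Delta p+\mu=g'(\bar y)+\kappa_b-\kappa_a,\qquad\langle\mu,\eta\rangle\ge0\quad\forall\eta\in\mathcal K .$$
*Moreover $p=p_0+p_1$, where $p_0\in\mathcal K$ and $p_1$ has compact support in $\{\bar y>0\}$.*

*Proof -* We recall that $S(b)\in W^{2,s}(\Omega)$ for $b\in L^s(\Omega)$, and that $|S(b)-S(b')|\le(-\Delta)^{-1}|b-b'|$ by comparison [13]. So $S$ is Lipschitz from $L^s(\Omega)$ to $C(\bar\Omega)$.

• *The value functions.* Let $(u_0,f_0)$ be feasible, with state $y_0$. The two active sets of (5.1) are disjoint compact subsets of $\{y_0>0\}$. Choose $\varphi\in C_c^\infty(\{y_0>0\})$ equal to $1$ near the lower one and to $-1$ near the upper one.

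For $(u,f)$ near $(u_0,f_0)$, $b=Bu+f$ and small $t>0$, we have $S(b-t\Delta\varphi)=S(b)+t\varphi$. Hence $|S(b+td)-S(b)-t\varphi|\le t/2$ for all $d$ in a small $L^s$-ball around $-\Delta\varphi$. The change of load $f\to f+td$ therefore preserves (5.1), and it increases the cost by $O(t)$, uniformly.

Countably many such neighborhoods $O_j\times X_j$ cover the feasible pairs $(u,f)$. Lemma 3.1 applies on $X_j$ to each $v_O$ with $O\in\mathcal O$ and $O\subset O_j$. So, for almost every $f$, each local solution attains some $v_O(f)$ with $\bar u\in O$, and $v_O$ has a Hadamard derivative $p\in L^{s'}(\Omega)$ at $f$. Relation (3.3) follows as before.

• *The measures.* Let $\varphi\in C_c^\infty(\{\bar y>0\})$ be positive on the lower active set and negative on the upper one. For small $t>0$, $\bar y+t\varphi$ satisfies (5.1) and is the state for the load $f-t\Delta\varphi$. So $-\int p\Delta\varphi\le\langle g'(\bar y),\varphi\rangle$. By approximation this remains true when the signs are not strict. Thus, on $\{\bar y>0\}$, the distribution $\kappa=-\Delta p-g'(\bar y)$ is a measure $\kappa_b-\kappa_a$ of the required form.

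• *The sign conditions.* Let $\chi\in C_c^\infty(\{\bar y>0\})$ be equal to $1$ near the active sets. For $w\in L^s(\Omega)$, set $\eta_t=(S(\bar b+tw)-\bar y)/t$ and $\eta=S'(\bar b;w)$. Near $\operatorname{supp}\chi$ we have $-\Delta\eta_t=w=-\Delta\eta$ for small $t$, so $\chi\eta_t\to\chi\eta$ in $W^{2,s}$. The function $\bar y+t(1-\chi)\eta_t$ satisfies (5.1) and is the state for the load $f+tw+t\Delta(\chi\eta_t)$. Therefore
$$\int p\,(w+\Delta(\chi\eta))\le\langle g'(\bar y),(1-\chi)\eta\rangle .$$
By the definition of $\kappa$, this means $\int pw\le\langle g'(\bar y),\eta\rangle+\int\eta\,d\kappa$.

Set $p_1=\chi(-\Delta)^{-1}\kappa$ and $p_0=p-p_1$. Then $-\Delta p_1=\kappa+\psi$ with $\psi\in C_c^\infty(\{\bar y>0\})$, and we get
$$\int p_0w\le\langle g'(\bar y)-\psi,S'(\bar b;w)\rangle .$$
The right-hand side is at most $C|w|_{V'}$. So $p_0\in V$, and the inequality extends to all $w\in V'$. If $w$ is in the polar cone of $\mathcal K$, then $S'(\bar b;w)=0$, which shows that $p_0\in\mathcal K$. If $w=-\Delta\eta$ with $\eta\in\mathcal K$, then $S'(\bar b;w)=\eta$, which shows that $\mu=g'(\bar y)-\psi+\Delta p_0$ is nonnegative on $\mathcal K$. ■

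## 6. Strict Complementarity of All Solutions

### 6.1. The main result

From now on $n\ge2$, and $\Sigma$ is again any relatively closed subset of $\Omega$. Let $O\subset\Omega$ be open. A function $y\in H^1_{loc}(O)$, nonnegative q.e. on $\Sigma\cap O$, is a *solution in $O$ with load $b$* if $y=Y_D(b;y)$ for every ball $D\Subset O$.

Such a solution is *strictly complementary* if every $v\in H^1(O)$ with compact support which vanishes $\xi$-a.e. also vanishes q.e. on $\Lambda$. In the usual terminology, the biactive set has capacity zero.

Let $\gamma$ be a Gaussian measure on $H^{-1}(\Omega)$ *of finite smoothness*. By this we mean that its Cameron–Martin space contains $C_c^\infty(\Omega)$ and that, for some integer $k\ge0$,
$$|\varphi|_\gamma\le C\|\varphi\|_{C^k}\qquad\forall\varphi\in C_c^\infty(\Omega).\tag{6.1}$$
An example is the law of $f_*+t\sum_j\lambda_j^{-k/2}\tau_je_j$. Here $(\lambda_j,e_j)$ are the Dirichlet eigenpairs, the $\tau_j$ are independent standard normal variables, $k>n/2$ is even and $t>0$. So any given load $f_*$ may be perturbed by an arbitrarily small noise of any finite regularity.

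Let $\mathcal N(\varepsilon)$ be the least number of closed $H^{-1}$-balls of radius $\varepsilon$ that cover a given set. We call $\mathcal C\subset H^{-1}(\Omega)$ *small* if it is a countable union of sets satisfying, as $\varepsilon\to0$,
$$\log\mathcal N(\varepsilon)=\begin{cases}O(|\log\varepsilon|^2)&\text{if }n=2,\\O(\varepsilon^{-\theta})&\text{if }n\ge3,\end{cases}\qquad\theta=\frac{n-2}{7n+k+4}.\tag{6.2}$$
Finite-dimensional subspaces are small. For $n\ge3$, so is $C^j(\bar\Omega)$ when $j\ge n/\theta$ (see [14]).

**THEOREM 6.1.** *Let $n\ge2$, let $\gamma$ satisfy (6.1) and let $\mathcal C$ be small. For $\gamma$-almost every $f$ the following holds: for every $w\in\mathcal C$ and every open set $O\subset\Omega$, every solution in $O$ with load $f+w$ is strictly complementary.*

The proof compares two numbers. Set
$$\beta(\delta)=|\log\delta|\ \text{ if }n=2,\qquad\beta(\delta)=\delta^{2-n}\ \text{ if }n\ge3 .$$
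At scale $\delta$, a solution which is not strictly complementary imposes many more than $\beta(\delta)$ independent conditions on the load (Lemma 6.1). On the other hand, at a precision polynomial in $\delta$, the boundary values and $w$ provide only $O(\beta(\delta))$ free parameters (Lemma 6.2 and (6.2)).

We use three elementary properties.

**(a)** *The mapping $b\mapsto Y_D(b;y_0)$ is pointwise convex.* Indeed, $Y_D(b;y_0)$ is the least admissible function $v$ with $-\Delta v\ge b$.

**(b)** *If $y,y'$ are solutions in $O$ with the same load, then $|y-y'|$ is subharmonic.* To see this, let $\psi\ge0$ be a test function supported in a ball, and let $v=\psi\min((y-y')^+/\varepsilon,1)$. Then $y-tv$ and $y'+tv$ are admissible for small $t>0$, so $(y-y',v)_1\le0$. Letting $\varepsilon\to0$ gives $((y-y')^+,\psi)_1\le0$. We then exchange $y$ and $y'$.

**(c)** *For a ball $D$,*
$$|Y_D(b;y_0)-Y_D(b';y_0)|_1\le|b-b'|_{H^{-1}},\qquad\int_D|Y_D(b;y_0)-Y_D(b;y_1)|\le C\int_{\partial D}|y_0-y_1| .$$
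The first estimate is standard, and the second follows from (b).

### 6.2. Independent directions of nondifferentiability

By a *triple* we mean concentric balls $D_1\subset D_2\subset D_3\Subset\Omega$ with rational center and rational radii $R,2R,3R$. A family $Q_1,\dots,Q_N$ of cubes of the grid $\delta\mathbb Z^n$ is *admissible* if the concentric open cubes of side $2\delta$ are disjoint and contained in $D_1$.

By translating and scaling one fixed function, we get smooth functions $0\le\varphi_j\le1$, equal to $1$ on $Q_j$ and supported in the doubled cube. For $\sigma\in\mathbb R^N$, with Euclidean norm $|\sigma|$, we set
$$\varphi_\sigma=\sum_j\sigma_j\varphi_j,\qquad\Psi_{b,y}(\sigma)=\int_{D_2}Y_{D_2}(b-\Delta\varphi_\sigma;y)\,dx .$$
By (a), $\Psi_{b,y}$ is convex. Since $|\varphi_\sigma|_1=C\delta^{n/2-1}|\sigma|$, property (c) shows that it is Lipschitz, with a constant independent of $b$, $y$, $N$ and $\delta\le1$.

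**LEMMA 6.1.** *Let $y$ be a solution in $O$ with load $b$ which is not strictly complementary. There is a triple with $D_3\Subset O$ and the following property. For every $M>0$ and every small enough $\delta$, some admissible family of $N=\lceil M\beta(\delta)\rceil$ cubes satisfies*
$$\Psi_{b,y}(\sigma)+\Psi_{b,y}(-\sigma)-2\Psi_{b,y}(0)\ge\delta^{2n}|\sigma|\qquad\forall\sigma\in\mathbb R^N.\tag{6.3}$$

*Proof -* By countable subadditivity of capacity and a cut-off, we find a triple with $D_3\Subset O$ such that some element of
$$Z=\{v\in H^1_0(D_2):v=0\ \xi\text{-a.e.}\}$$
is nonzero on a subset of $\Lambda\cap D_1$ of positive capacity. Capacities are taken relative to $D_2$.

• *Maximum principles in $Z$.* The space $Z$ is closed and stable under $v\mapsto v^\pm$. Let $P$ be the orthogonal projection on $Z$. Testing with $\zeta^-$ shows that
$$\zeta\in Z,\quad(\zeta,v)_1\ge0\ \text{ for all nonnegative }v\in Z\quad\Longrightarrow\quad\zeta\ge0.\tag{6.4}$$
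Moreover $I-P$ preserves order. Indeed, if $\varphi\ge0$, then $(\varphi-P\varphi)^-$ belongs to $Z$. So it is orthogonal to $\varphi-P\varphi$, and it vanishes.

Define $\pi\in Z$ by $(\pi,v)_1=\int v$ for all $v\in Z$. By (6.4), $\pi\ge0$ and $|P\varphi|\le\|\Delta\varphi\|_\infty\pi$ for $\varphi\in C_c^\infty(D_2)$. By density, every element of $Z$ vanishes q.e. on $\{\pi=0\}$. Hence there are $a>0$ and a compact set $E_0\subset\Lambda\cap D_1\cap\{\pi>2a\}$ of positive capacity.

• *Choice of a set $E$.* As $\pi$ is quasi-continuous, there is an open set $G$ with $4\operatorname{cap}G<\operatorname{cap}E_0$ such that $O_1=G\cup\{\pi>a\}$ is open. Let $v_G$ be the capacitary potential of $G$, and set $\chi=\pi/a+v_G$. Then $\chi\ge0$, $\chi\ge1$ on $O_1$, and
$$|(I-P)\chi|_1^2=|(I-P)v_G|_1^2\le\operatorname{cap}G .$$
So $\{(I-P)\chi>1/2\}$ has capacity less than $\operatorname{cap}E_0$. We fix a compact set $E\subset E_0$ of positive capacity on which $(I-P)\chi\le1/2$. For small $\delta$, the double of any grid cube meeting $E$ lies in $O_1\cap D_1$.

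• *The lower bound.* Consider an admissible family of cubes meeting $E$. We claim that
$$\Psi_{b,y}'(0;\sigma)+\Psi_{b,y}'(0;-\sigma)\ge a\,|\sigma|_\infty\min_j\operatorname{cap}(E\cap Q_j).\tag{6.5}$$
By symmetry and homogeneity we may suppose $|\sigma|_\infty=1$ and $\sigma_j=-1$ for some $j$. Let $\eta_\pm$ be the projection of $\pm\varphi_\sigma$ on $\mathcal K\subset Z$, and set $\zeta_\pm=\eta_\pm\mp P\varphi_\sigma\in Z$. By Theorem 5.1, the left-hand side of (6.5) is $\int(\zeta_++\zeta_-)$.

Every nonnegative $v\in Z$ belongs to $\mathcal K$, so that
$$(\zeta_\pm,v)_1=(\eta_\pm\mp\varphi_\sigma,v)_1\ge0.\tag{6.6}$$
Thus $\zeta_\pm\ge0$ by (6.4). Since $\eta_+\ge0$ q.e. on $\Lambda$ and $\varphi_\sigma\ge-\chi$, we have q.e. on $E\cap Q_j$
$$\zeta_+\ge-\varphi_\sigma+(I-P)\varphi_\sigma\ge1-(I-P)\chi\ge\tfrac12 .$$
So $\vartheta=\min(\pi,4a\zeta_+)\in Z$ is at least $2a$ q.e. on $E\cap Q_j$. Moreover
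$$(\vartheta,4a\zeta_+-\vartheta)_1=(\pi,(4a\zeta_+-\pi)^+)_1\ge0 .$$
Using (6.6) with $v=\pi-\vartheta$, we get
$$\int\zeta_+=(\pi,\zeta_+)_1\ge(\vartheta,\zeta_+)_1\ge\frac{|\vartheta|_1^2}{4a}\ge a\operatorname{cap}(E\cap Q_j).$$
This proves (6.5).

• *The number of cubes.* Let $\nu$ be a probability measure on $E$ with finite energy $I(\nu)=\iint\Gamma\,d\nu\,d\nu$, where $\Gamma$ is the Green function of $D_2$. Let $\nu_Q$ be its restrictions to the half-open grid cubes. We have $\nu(Q)^2\le\operatorname{cap}(E\cap Q)\,I(\nu_Q)$, so the Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_Q\operatorname{cap}(E\cap Q)\Big)\iint_{|x-x'|\le\sqrt n\,\delta}\Gamma\,d\nu\,d\nu .$$
Because $n\ge2$, the measure $\nu$ has no atoms, and the last integral tends to $0$ with $\delta$. Hence $\sum_Q\operatorname{cap}(E\cap Q)\to+\infty$.

The terms smaller than $\delta^n$ have a bounded sum, and each term is at most $C/\beta(\delta)$. So the number of cubes with $\operatorname{cap}(E\cap Q)\ge\delta^n$, divided by $\beta(\delta)$, tends to $+\infty$. Among these cubes we choose $N$ whose indices are congruent modulo $2$; they form an admissible family.

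For small $\delta$ we have $N\le\delta^{-n}$, and the right-hand side of (6.5) is at least $a\delta^{3n/2}|\sigma|\ge\delta^{2n}|\sigma|$. Relation (6.3) follows by convexity. ■

### 6.3. Counting the solutions

We now show that solutions with a given load obey the classical entropy bound for harmonic functions. The iteration of Caccioppoli's inequality on thin layers is familiar for linear equations (see Bebendorf & Hackbusch [1]). The exponent $n$ below is essential when $n=2$.

**LEMMA 6.2.** *Let $\mathcal Y$ be a set of solutions in $D_3\setminus\bar D_1$, with the same load and with $L^2$-norms at most $M_0$. For every integer $l\ge1$, $\mathcal Y$ can be split into at most $\exp(Cl^n)$ classes, in each of which $|y-y'|\le C2^{-l}$ near $\partial D_2$. The constant $C$ depends only on $n$, $R$ and $M_0$.*

*Proof -* Set $t=R/(4l)$ and
$$\mathcal A_j=\{x:\operatorname{dist}(x,\partial D_2)<R/2-jt\},\qquad0\le j\le l .$$
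By (b) and the mean value inequality, $|y-y'|\le C$ on $\mathcal A_0$ for all $y,y'\in\mathcal Y$.

Consider a class in which $|y-y'|\le\lambda$ on $\mathcal A_j$. Cover $\partial\mathcal A_{j+1}$ by at most $Cl^{n-1}$ open balls of radius $t/4$ centered on it, and let $x$ be one of the centers. The ball of center $x$ and radius $t$ lies in $\mathcal A_j$.

Fix $y^0$ in the class. By (b) and Caccioppoli's inequality, the functions $\lambda^{-1}(y-y^0)(x+\frac t2\,\cdot)$ lie in a bounded subset of $H^1$ of the unit ball which depends only on $n$. By Rellich's theorem, we can split the class into $C(n)$ subclasses in which the mean of $|y-y'|$ over the ball of radius $t/2$ is at most $2^{-n-1}\lambda$. By (b) again, $|y-y'|\le\lambda/2$ on the ball of radius $t/4$.

Doing this for all the centers produces at most $\exp(Cl^{n-1})$ subclasses. In each of them the maximum principle gives $|y-y'|\le\lambda/2$ on $\mathcal A_{j+1}$. The lemma follows after $l$ steps. ■

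### 6.4. Proof of Theorem 6.1

By countable additivity we may fix a triple, suppose that $\mathcal C$ is closed and satisfies (6.2), and consider only solutions with $\|y\|_{H^1(D_3)}\le M_0$. The constants below depend on these choices and on $\gamma$, but not on $\delta$, $\varepsilon$ or $N$.

Let $\mathbf Q$ be an admissible family of $N\le\delta^{-n}$ cubes. Let $F(\mathbf Q)$ be the set of loads $f$ for which there exist $w\in\mathcal C$ and $y$ such that
$$y=Y_{D_3}(f+w;y),\qquad\|y\|_{H^1(D_3)}\le M_0,\qquad\text{(6.3) holds with }b=f+w .$$
By (c), these conditions define a closed set of triples $(f,w,y)$. Its projection $F(\mathbf Q)$ is analytic, hence measurable for the completion of any Borel probability measure. For a fixed $f_0$ we estimate the Lebesgue measure of
$$T=\{\tau\in\mathbb R^N:f_0-\Delta\varphi_\tau\in F(\mathbf Q)\}.$$
For $\tau\in T$, choose corresponding $w_\tau$ and $y_\tau$, and write $\Psi_\tau=\Psi_{f_0+w_\tau,\,y_\tau}$. Then (6.3) gives
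$$\Psi_\tau'(\tau;\sigma)+\Psi_\tau'(\tau;-\sigma)\ge\delta^{2n}|\sigma|\qquad\forall\sigma\in\mathbb R^N.\tag{6.7}$$

• *There are few functions $\Psi_\tau$.* Let $0<\varepsilon<1/2$ and cover $\mathcal C$ by $\mathcal N(\varepsilon)$ balls of radius $\varepsilon$. Consider the $\tau$ for which $w_\tau$ lies in one of them, with center $w^*$. By (c), the function $Y_{D_3}(f_0+w^*-\Delta\varphi_\tau;y_\tau)$ is within $C\varepsilon$ of $y_\tau$ in $H^1(D_3)$. In $D_3\setminus\bar D_1$ it is a solution with load $f_0+w^*$, which does not depend on $\tau$.

We apply Lemma 6.2 to these functions with $l=\lceil\log_2(1/\varepsilon)\rceil$, and then use (c) and the trace theorem on $D_2$. This splits $T$ into at most
$$\mathcal N_1(\varepsilon)=\mathcal N(\varepsilon)\exp(C|\log\varepsilon|^n)$$
classes, in each of which
$$\sup_{\mathbb R^N}|\Psi_\tau-\Psi_{\tau'}|\le C\varepsilon.\tag{6.8}$$

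• *Each class has small measure.* This step is a quantitative form of the classical argument on singular points of convex functions (see Zajíček [24]). By (6.7), the convex set $\partial\Psi_\tau(\tau)$ has width at least $\delta^{2n}$ in every direction. By John's theorem it contains an ellipsoid whose dilate by the factor $N$ contains it. So it contains a ball of radius $\delta^{2n}/(2N)\ge2\rho$, where $\rho=\delta^{3n}/4$.

All these subdifferentials lie in a ball of radius $C$, which has a $\rho$-net with at most $(C/\rho)^N$ points. For each $\tau\in T$, some point $q$ of this net is the center of a ball of radius $\rho$ contained in $\partial\Psi_\tau(\tau)$. Hence
$$\Psi_\tau(\sigma)-\Psi_\tau(\tau)\ge q\cdot(\sigma-\tau)+\rho|\sigma-\tau|\qquad\forall\sigma\in\mathbb R^N .$$
Suppose that $\tau$ and $\tau'$ have the same class and the same $q$. We write this inequality for $\tau$ with $\sigma=\tau'$, and for $\tau'$ with $\sigma=\tau$. Adding and using (6.8), we get $|\tau-\tau'|\le C\varepsilon/\rho$. Therefore
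$$|T|\le\mathcal N_1(\varepsilon)\,(C\varepsilon\rho^{-2})^N\le\mathcal N_1(\varepsilon)\,(C\varepsilon\delta^{-6n})^N .$$

• *The probability estimate.* We use (2.1) with $d_j=-\Delta\varphi_j$. By (6.1), the density of $\tau$ is at most $(C\delta^{-k-2})^N$. There are at most $(C\delta^{-n})^N$ admissible families of $N$ cubes. So the union $F_\delta$ of the corresponding sets $F(\mathbf Q)$ satisfies
$$\gamma(F_\delta)\le\mathcal N_1(\varepsilon)\,(C\varepsilon\delta^{-7n-k-2})^N .$$
Take $\varepsilon=\delta^{7n+k+4}$. For small $\delta$ the last factor is at most $\delta^N$, and (6.2) gives
$$\log\mathcal N_1(\varepsilon)\le C_1\,\beta(\delta)\,|\log\delta|,$$
where $C_1$ does not depend on $N$. We now choose $N=\lceil(C_1+1)\beta(\delta)\rceil$, which is at most $\delta^{-n}$ for small $\delta$. Then
$$\gamma(F_\delta)\le\exp(-\beta(\delta)|\log\delta|)\to0 .$$
By Lemma 6.1, a load for which the theorem fails belongs, for one of our countably many choices, to $F_{1/i}$ for all large $i$. The set of such loads is $\gamma$-null by Fatou's lemma. ■

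### 6.5. Smoothness of the control-to-state mapping

**THEOREM 6.2.** *Let $n\ge2$, let $\gamma$ satisfy (6.1), and let $B:U\to H^{-1}(\Omega)$ be compact. Assume one of the following:*

*i. $B$ has finite rank;*

*ii. every $Bu$ vanishes on an open set $O\supset\Sigma$;*

*iii. $n\ge3$ and $B(U)\subset C^j(\bar\Omega)$ for some $j\ge n/\theta$.*

*Then, for $\gamma$-almost every $f$, the mapping $u\mapsto S(Bu+f)$ is continuously Fréchet differentiable from the whole of $U$ to $H^1_0(\Omega)$. Its derivative at $u$ in the direction $u'$ is the solution $\eta$ of*
$$\eta\in V_u,\qquad(\eta,v)_1=\langle Bu',v\rangle\quad\forall v\in V_u,$$
*where $V_u$ is the space of functions of $H^1_0(\Omega)$ which vanish q.e. on the contact set of $S(Bu+f)$.*

*Proof -* We apply Theorem 6.1 with $\mathcal C=B(U)$ and $O=\Omega$ in cases *i* and *iii*, and with $\mathcal C=\{0\}$ in case *ii*. Multiplying by cut-off functions, we see that every element of $\mathcal K$ vanishes q.e. on $\Lambda$. So $\mathcal K=V_u$ for all $u$. By Theorem 5.1, $S$ is Gâteaux differentiable at every point of $f+B(U)$, with the stated derivative.

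For the continuity of the derivative (compare Rauls & Wachsmuth [20]), let $b_i\to b$ in $f+B(U)$ and $w\in V'$. For $0\le\psi\in L^2(\Omega)$, the function $b\mapsto\int\psi S(b)$ is convex and Lipschitz, so its Gâteaux derivatives at $b_i$ converge weakly to its derivative at $b$. Thus $S'(b_i)w\rightharpoonup S'(b)w$ in $V$. Since $|S'(b_i)w|_1^2=\langle w,S'(b_i)w\rangle$, and likewise at $b$, the convergence is strong. As $B$ is compact, $S'(b_i)B\to S'(b)B$ in operator norm. ■

**REMARK 6.1.** The exceptional set in Theorem 6.2 does not depend on $g$, $h$, $c$, $r$ or $U_{ad}$. When $g$, $h$ and $c$ are $C^1$, problem $(\mathcal P)$ is an ordinary $C^1$ program. Its gradients are computed from a linear adjoint equation in $V_u$.

**REMARK 6.2.** Both theorems fail for $n=1$. Take $\Omega=(0,1)$, $\Sigma=\{1/2\}$, $U=\mathbb R$ and $Bu=u\,1_{(0,1/4)}$. Then
$$S(b)(x)=A^{-1}b(x)+2\min(x,1-x)\,\big(A^{-1}b(1/2)\big)^-,$$
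and $u\mapsto S(Bu+f)$ has a kink for *every* $f$.

Some restriction on $B$ is also necessary. If $\Sigma=\Omega$, $f\in L^2(\Omega)$ and $B$ is the injection of $L^2(\Omega)$, the control $u=-f$ gives $y=0$ and $\xi=0$. Such controls are still covered by Theorem 3.1.

## 7. Conclusion

For almost every load and level of the state constraints, the abstract problem needs no relaxation, no qualification condition and no density of the range of the control operator: all its local solutions are strongly stationary. For the obstacle problem in dimension $n\ge2$, under the assumptions of Theorem 6.2, a small random load removes all the kinks of the control-to-state mapping at once.

These results give no information on a prescribed load such as $f=0$. Theorem 4.1 treats the joint limit $\alpha=o(\varepsilon^2)$, not the iterated limit of [2, Remark 5.3]. We have not tried to optimize $\theta$, and we do not know whether case *iii* of Theorem 6.2 has an analogue for $n=2$.

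## REFERENCES

[1] **M. Bebendorf, W. Hackbusch**, *Existence of H-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients*, Numer. Math., 95, 2003, pp. 1-28.

[2] **M. Bergounioux**, *Optimal control of problems governed by abstract elliptic variational inequalities with state constraints*, SIAM J. Control Optim., 36, 1998, pp. 273-289.

[3] **M. Bergounioux, F. Mignot**, *Optimal control of obstacle problems: existence of Lagrange multipliers*, ESAIM Control Optim. Calc. Var., 5, 2000, pp. 45-70.

[4] **V.I. Bogachev**, *Gaussian Measures*, American Mathematical Society, 1998.

[5] **D. Bongiorno**, *Stepanoff's theorem in separable Banach spaces*, Comment. Math. Univ. Carolin., 39, 1998, pp. 323-335.

[6] **J.F. Bonnans, A. Shapiro**, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[7] **J.M. Borwein, J.V. Burke, A.S. Lewis**, *Differentiability of cone-monotone functions on separable Banach space*, Proc. Amer. Math. Soc., 132, 2004, pp. 1067-1076.

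[8] **C. Christof**, *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, thesis, TU Dortmund, 2018.

[9] **F.H. Clarke**, *A new approach to Lagrange multipliers*, Math. Oper. Res., 1, 1976, pp. 165-174.

[10] **J. Duda**, *On Gâteaux differentiability of pointwise Lipschitz mappings*, Canad. Math. Bull., 51, 2008, pp. 205-216.

[11] **A. Figalli, X. Ros-Oton, J. Serra**, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. IHÉS, 132, 2020, pp. 181-292.

[12] **F. John**, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187-204.

[13] **D. Kinderlehrer, G. Stampacchia**, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

[14] **A.N. Kolmogorov, V.M. Tikhomirov**, *$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces*, Uspekhi Mat. Nauk, 14, 1959, pp. 3-86.

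[15] **F. Mignot**, *Contrôle dans les inéquations variationnelles elliptiques*, J. Funct. Anal., 22, 1976, pp. 130-185.

[16] **F. Mignot, J.P. Puel**, *Optimal control in some variational inequalities*, SIAM J. Control Optim., 22, 1984, pp. 466-476.

[17] **R. Monneau**, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13, 2003, pp. 359-389.

[18] **I. Neitzel, G. Wachsmuth**, *First-order conditions for the optimal control of the obstacle problem with state constraints*, arXiv:2012.15324.

[19] **R.R. Phelps**, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77, 1978, pp. 523-531.

[20] **A.-T. Rauls, G. Wachsmuth**, *Generalized derivatives for the solution operator of the obstacle problem*, Set-Valued Var. Anal., 28, 2020, pp. 259-285.

[21] **S. Scholtes, M. Stöhr**, *How stringent is the linear independence assumption for mathematical programs with complementarity constraints?*, Math. Oper. Res., 26, 2001, pp. 851-863.

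[22] **J.E. Spingarn, R.T. Rockafellar**, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4, 1979, pp. 425-430.

[23] **G. Wachsmuth**, *Strong stationarity for optimal control of the obstacle problem with control constraints*, SIAM J. Optim., 24, 2014, pp. 1914-1932.

[24] **L. Zajíček**, *On the points of multiplicity of monotone operators*, Comment. Math. Univ. Carolin., 19, 1978, pp. 179-189.
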